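\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the number and the size of evolutionarily stable strategies in a multi-player multi-strategy random game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the evolutionarily stable strategies (ESSs) of a symmetric $d$-player $n$-strategy game with independent, identically distributed payoffs. First, let the payoffs be normal and put $\lambda=\log_3(d\ln n)$. If $\lambda\to\infty$, with no other relation between $n$ and $d$, then with probability tending to one the largest ESS uses $(1+o(1))\min\{n,2\lambda\}$ strategies. We also find the typical and the mean number of ESSs on a logarithmic scale; for $n\ge\lambda$ both are $3^{(1+o(1))\lambda^2/4}$. Next, let $d$ be fixed and $n\to\infty$. With probability tending to one, the largest support is $O((\ln\ln n)^2)$ for every log-concave payoff density, and it has the exact order $(\ln\ln n)^{2/3}$ for uniform payoffs. The case $d=2$ answers, for normal and for uniform payoffs, Haigh's question of how large the support of an ESS can be.
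\end{abstract}

\section{Introduction}
An evolutionarily stable strategy (ESS) is a composition of a population that no rare mutant can invade \cite{MS82,HS98}. Its support is the set of types that it keeps alive. Hence the number of ESSs of a game counts the alternative uninvadable outcomes of selection, and the size of the largest support measures how much diversity such an outcome can contain. When little is known about the interactions, it is natural to draw the payoffs at random and to ask for the typical values of these two quantities.

For interactions in groups, this programme was started in \cite{GT10,HTG12}. Duong and Han \cite{DH} used random polynomials to write the mean number $E(n,d)$ of internal equilibria of a $d$-player $n$-strategy game with normal payoffs as an integral. For $n=2$ they showed that the mean number of stable ones is $E(2,d)/2$, and it is now known that $E(2,d)\sim\sqrt{d/2}$ \cite{CDP22}. They pointed out that stability in random games had mostly been studied for two players, and they left open the case of many players and many strategies.

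Even for two players the picture is incomplete. Haigh \cite{Haigh88,Haigh89} asked how large the support of an ESS is, following Kingman's work on symmetric fitness matrices \cite{Kingman88} (see \cite{Pittel} for later work on that model). Kontogiannis and Spirakis \cite{KS09} proved that the supports have size $o(n)$ when the payoffs are uniform or normal; this is also the bound reported in the survey \cite{DH24}. Hart, Rinott and Weiss \cite{HRW08} showed that for light tails an ESS with two strategies exists with probability tending to one, whereas for a class of heavy tails this probability tends to $1-e^{-1/2}$.

In this paper we count all the ESSs of a multi-player game, internal or not, and we determine the size $K$ of the largest support. The payoffs are independent and identically distributed, and each of the following statements holds with probability tending to one.
\begin{itemize}
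\item For normal payoffs and $\lambda=\log_3(d\ln n)\to\infty$,
\[
K=(1+o(1))\min\{n,2\lambda\}.
\]
For fixed $\varepsilon>0$ and $2\le k\le\min\{n,(2-\varepsilon)\lambda\}$, there are $3^{(1+o(1))(k-1)(2\lambda-k)/4}$ ESSs with $k$ strategies. Either of $n$ and $d$ may stay fixed, or both may grow (Theorem~\ref{thm:normal} and Corollary~\ref{cor:normal}).
\item For any log-concave payoff density, fixed $d$ and $n\to\infty$, we have $K=O((\ln\ln n)^2)$ (Theorem~\ref{thm:logconcave}).
\item For uniform payoffs, fixed $d$ and $n\to\infty$, the order of $K$ is exactly $(\ln\ln n)^{2/3}$ (Theorem~\ref{thm:uniform}).
\end{itemize}

The upper bounds come from a Kac--Rice formula, of the kind behind \cite{EK95,DH}, into which we insert the probability that a random matrix is negative definite. This device is familiar from counts of local minima of random functions \cite{Fyo04,DM08}. We also use the view of a Nash equilibrium as an empty cap of a random polytope \cite{BVV07,HRW08}. In a multi-player game the law of the matrix changes with the position of the equilibrium, and we bound the probability uniformly in that position. The lower bounds come from second moment estimates for local events that force an ESS.

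Section~\ref{sec:models} describes the model, recalls the results that we quote, and proves three general lemmas. Section~\ref{sec:results} contains the main results, for normal payoffs in Section~\ref{sec:normal}, log-concave payoffs in Section~\ref{sec:logconcave} and uniform payoffs in Section~\ref{sec:uniform}. They are discussed in Section~\ref{sec:discussion}. Three technical proofs are deferred to the Appendix.

\section{Models and Methods}\label{sec:models}
The letters $c,C$ denote positive absolute constants, and $C'$ a constant that may depend on $d$ and on the payoff distribution. Their values may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and ``w.h.p.'' for ``with probability tending to one''.

\subsection{Evolutionary games and evolutionary stability}
Let $n,d\ge2$ and $m=d-1$. A \emph{profile} is a vector $\kappa$ of $n$ nonnegative integers with sum $m$; it records the strategies of the co-players. Strategy $i$ earns $\alpha^i_\kappa$ against $\kappa$. All the $\alpha^i_\kappa$ are independent and have a common density. We call $\alpha^i=(\alpha^i_\kappa)_\kappa$ the $i$-th \emph{row}. As in \cite{DH}, the fitness of strategy $i$ at a frequency vector $x$ is
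\[
\pi_i(x)=\sum_\kappa\alpha^i_\kappa w_\kappa(x),\qquad w_\kappa(x)=\binom m\kappa\prod_jx_j^{\kappa_j}.
\]
A frequency vector $x$ is an ESS \cite{BCV97} if for every frequency vector $y\ne x$ one has $(x-y)\cdot\pi((1-s)x+sy)>0$ for all sufficiently small $s>0$. Let $Z_k$ be the number of ESSs whose support has size $k$. Put $Z=\sum_kZ_k$ and $K=\max\{k:Z_k>0\}$, with $K=0$ if there is no ESS. These quantities do not change when a common increasing affine map is applied to the payoffs.

For a set $S$ of $k$ strategies we write $N=k-1$ and $T=\{\xi\in\R^S:\sum_j\xi_j=0\}$, and we denote by $\Pi$ the orthogonal projection onto $T$.

\begin{lemma}\label{lem:ess}
If $x$ is an ESS with support $S$, then for some $v$
\begin{align}
&\pi_i(x)=v\quad(i\in S),\qquad \pi_l(x)\le v\quad(l\notin S),\label{eq:nash}\\
&\sum_{i,j\in S}\xi_i\xi_j\,\partial_j\pi_i(x)\le0\qquad(\xi\in T\setminus\{0\}).\label{eq:nd}
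\end{align}
Conversely, a point with support $S$ that satisfies these conditions with strict inequalities is an ESS.
\end{lemma}
\begin{proof}
Letting $s\to0$ in the definition gives \eqref{eq:nash}. Under \eqref{eq:nash}, for $y=x+\xi$ with $\xi\in T$, the expression in the definition equals $-s\sum\xi_i\xi_j\partial_j\pi_i(x)+O(s^2)$. This gives \eqref{eq:nd}, and the converse for such $y$. For any other $y$, the strict inequalities in \eqref{eq:nash} give $(x-y)\cdot\pi(x)>0$.
\end{proof}
A given pure strategy satisfies \eqref{eq:nash} with probability $1/n$, so $\E Z_1\le1$. From now on $2\le k\le n$.

\subsection{Random matrices and log-concave distributions}
Let $W$ be a symmetric $N\times N$ matrix with independent centred normal entries, of variance $1$ on the diagonal and $1/2$ above it. Put $p_N=\PP(W\preceq0)$.

\begin{known}\label{thm:goe}
As $N\to\infty$, $p_N=3^{-(1+o(1))N^2/4}$. In particular $p_N\ge e^{-CN^2}$ for all $N\ge1$.
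\end{known}
The constant was computed by Dean and Majumdar \cite{DeanM08}; see \cite{BG97,BoG13} for the rigorous asymptotics of the partition functions involved. We also need the solution of Bourgain's slicing problem by Klartag and Lehec \cite{KL25}, in its standard equivalent form for densities (see \cite{BGVV}).

\begin{known}\label{thm:slicing}
A log-concave probability density on $\R^D$ with covariance matrix $\Sigma$ is bounded by $C^D(\det\Sigma)^{-1/2}$.
\end{known}

The following classical facts \cite{BGVV} are used freely. Log-concavity is preserved by products, by linear images and by restriction to affine subspaces. A real log-concave variable $Y$ satisfies $\|Y\|_{L^p}\le Cp\,\E|Y|$ for $p\ge1$, and its hazard rate (density divided by tail) is nondecreasing. If its standard deviation is $\sigma$, its density is at least $c/\sigma$ on some interval of length $c\sigma$.

\subsection{From random matrices to evolutionary game theory}
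In this section the payoff density is log-concave. Let $S=\{1,\dots,k\}$. We parametrize the points with support $S$ and decreasing frequencies by
\[
x_j=\frac{e^{t_j}}{\sum_{l\in S}e^{t_l}},\qquad t\in\mathcal D=\{0=t_1\ge t_2\ge\dots\ge t_k\}.
\]
Let $f_x$ be the density of $\pi_1(x)$. For $u\in(0,1)$ define $v$ by $\PP(\pi_1(x)>v)=u$, and put $\theta=f_x(v)/u$. Now condition on $\pi_i(x)=v$ for all $i\in S$; that is, restrict the density of each of these rows to a hyperplane and normalize it. The rows remain independent, identically distributed and log-concave. Under this conditional law let
\[
\sigma_j^2=\Var\big(x_j\partial_j\pi_1(x)\big),\qquad q=\PP\big(\text{\eqref{eq:nd} holds}\big).
\]
Thus $\theta$, $\sigma_j$ and $q$ are functions of $(t,u)$. Let $\E_u$ denote integration against the density $k\binom nku^{k-1}(1-u)^{n-k}$ of the $k$-th smallest of $n$ uniform variables. It gives mass at most $ns$ to $[0,s]$, so
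\begin{equation}\label{eq:logmoment}
\E_u\big[\ln(e/u)^p\big]\le(Cp\ln n)^p\qquad(p\ge1/2).
\end{equation}

\begin{lemma}\label{lem:KR}
We have
\[
\E Z_k\le k^{Ck}\;\E_u\int_{\mathcal D}q^{1-1/k}\prod_{j=2}^k(\theta\sigma_j)\,dt_2\cdots dt_k .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ess} and symmetry, $\E Z_k$ is at most $k!\binom nk$ times the mean number of pairs $(t,v)\in\mathcal D\times\R$ that satisfy \eqref{eq:nash} and \eqref{eq:nd}. Fix all payoffs except $a=(\alpha^i_{me_1})_{i\in S}$. The equalities in \eqref{eq:nash} then read $a=\Gamma(t,v)$ for a smooth map $\Gamma$. At a solution we have $\partial\pi_i/\partial t_j=x_j\partial_j\pi_i-mx_jv$. Hence the Jacobian of $\Gamma$ is $x_1^{-mk}|\det\mathcal M|$, where $\mathcal M$ has the rows $(1,x_2\partial_2\pi_i,\dots,x_k\partial_k\pi_i)$, $i\in S$. Apply the area formula to $\Gamma$ and integrate over the other payoffs. The mean number of pairs is
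\[
\int_{\mathcal D}\int f_x(v)^k(1-u)^{n-k}\,\E\big[|\det\mathcal M|\,\mathbf 1_{\eqref{eq:nd}}\;\big|\;\pi_i(x)=v,\ i\in S\big]\,dv\,dt .
\]
Centre the columns $2,\dots,k$ of $\mathcal M$ by subtracting multiples of the first one, and divide column $j$ by $\sigma_j$. The length of each row then has $L^k$ norm at most $Ck^2$. Hadamard's inequality and the independence of the rows give $\|\det\mathcal M\|_{L^k}\le(Ck^2)^k\prod_{j\ge2}\sigma_j$. We conclude by H\"older's inequality and the substitution $f_x(v)^k\,|dv|=(\theta u)^{k-1}\,|du|$.
\end{proof}

The next lemma bounds the probability of stability, whatever the position of the equilibrium and the number of players.

\begin{lemma}\label{lem:q}
We always have $q\le Ce^{-ck^{3/2}}$. For normal payoffs, $q\le p_{k-1}$.
\end{lemma}
\begin{proof}
Let $R_i\in T$ be $\Pi(\partial_j\pi_i)_{j\in S}$ minus its conditional mean. This mean does not depend on $i$, so the form in \eqref{eq:nd} equals $\sum_i\xi_i\,(R_i\cdot\xi)$. The covariance of $R_i$ is positive definite on $T$. Indeed, $R_i\cdot\xi$ can vanish identically only if $\sum_j\kappa_j\xi_j/x_j$ is the same for all profiles supported in $S$, and then $\xi$ is a multiple of $x$.

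Let $\xi^1,\dots,\xi^N$ be an orthonormal eigenbasis of this covariance, with eigenvalues $s_1^2,\dots,s_N^2$. The $N^2$ variables $X_{ab}=\sum_i\xi^a_i\,(R_i\cdot\xi^b)/s_b$ are jointly log-concave, centred and uncorrelated, with variance $1$. In the basis $\xi^a/\sqrt{s_a}$ the form has the symmetric matrix
\[
B_{ab}=\tfrac12\big(\sqrt{s_b/s_a}\,X_{ab}+\sqrt{s_a/s_b}\,X_{ba}\big).
\]
So $q=\PP(B\preceq0)$. The entries $B_{ab}$, $a\le b$, are uncorrelated, with variance $1$ on the diagonal and at least $1/2$ above it.

For normal payoffs, $B$ therefore has the law of $W+B'$, where $B'$ is independent of $W$ and has zero diagonal. The function $A\mapsto\PP(W+A\preceq0)$ is log-concave and invariant under conjugation by diagonal sign matrices. The average of all these conjugates of $B'$ is $0$. Hence the value of the function at $B'$ is at most its value at $0$, which is $p_N$.

In general, put $D=N(N+1)/2$. By Theorem~\ref{thm:slicing}, the density of $(B_{ab})_{a\le b}$ is at most $C^D$. By homogeneity and the multivariate gamma integral,
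\[
\operatorname{vol}\{A\succeq0,\ \tr A\le r\}=\frac{r^D}{D!}\int_{A\succeq0}e^{-\tr A}dA=\frac{r^D}{D!}\,\pi^{\frac{N(N-1)}4}\prod_{j=1}^N\Gamma\Big(\frac{j+1}2\Big)\le\Big(\frac{Cr}{N^{3/2}}\Big)^D .
\]
Thus $\PP(B\preceq0,\ -\tr B\le c_0N^{3/2})\le e^{-D}$ for a small absolute constant $c_0$. On the other hand,
\[
\tr B=\sum_{i\in S}\Big(\sum_a\xi^a_i\,(R_i\cdot\xi^a)/s_a\Big)
\]
is a sum of $k$ independent centred log-concave variables $Y_i$, each of variance $\sum_a(\xi^a_i)^2\le1$. Since $\E e^{-cY_i}\le2$, we get $\PP(-\tr B>c_0N^{3/2})\le2^ke^{-cN^{3/2}}$. Adding the two bounds proves the lemma.
\end{proof}

For the lower bounds we attach $H$ \emph{sites} $\omega$ to every $k$-set $S$. Each site carries an event $A_\omega$ that depends only on the payoffs against profiles supported in $S$. Let $Y=\sum_\omega\mathbf 1_{A_\omega}$.

\begin{lemma}\label{lem:var}
Suppose that $A_\omega$ forces $\alpha^i\in\mathcal C_\omega$ for every $i\in S$, where the sets $\mathcal C_\omega$ satisfy $\PP(\alpha^1\in\mathcal C_\omega)\le a/n$ and $\PP(\alpha^1\in\mathcal C_\omega\cap\mathcal C_{\omega'})\le\eta a/n$ for $\omega\ne\omega'$. Then $\Var Y\le\E Y+\eta H^2e^{3a}$.
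\end{lemma}
\begin{proof}
Events with disjoint supports are independent. Suppose that $\omega\ne\omega'$, that $S\cap S'\ne\emptyset$ and that $|S\cup S'|=s$. The rows are independent, so $\PP(A_\omega\cap A_{\omega'})\le\eta(a/n)^s$. There are at most $H^2\binom ns3^s$ such pairs. Now sum over $s$.
\end{proof}

\section{Results}\label{sec:results}
We begin with normal payoffs, for which both $n$ and $d$ may vary. In the two subsequent sections $d$ is fixed.

\subsection{Games with normal payoffs}\label{sec:normal}
We may assume that the payoffs are standard normal. Recall that $\lambda=\log_3(d\ln n)$.

\begin{theorem}\label{thm:normal}
Let the payoffs be normal, let $n,d\ge2$ vary so that $\lambda\to\infty$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}[1)]
\item W.h.p., simultaneously for all $2\le k\le\min\{n,(2-\varepsilon)\lambda\}$,
\[
\log_3Z_k=(1+o(1))\,\frac{(k-1)(2\lambda-k)}4 ,
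\]
where the $o(1)$ is uniform in $k$. The same formula holds for $\log_3\E Z_k$.
\item W.h.p.\ no ESS has $(2+\varepsilon)\lambda$ or more strategies in its support.
\end{enumerate}
\end{theorem}

We first describe the covariance of the fitness functions. For a $k$-set $S$ and $s\in\R^S$ put
\[
\psi(s)=\ln\sum_\kappa\binom m\kappa^2e^{\kappa\cdot s},\qquad \nu_s(\kappa)=\binom m\kappa^2e^{\kappa\cdot s-\psi(s)},
\]
where $\kappa$ runs over the profiles supported in $S$. The mean and the covariance of the probability measure $\nu_s$ are $\nabla\psi(s)$ and $\nabla^2\psi(s)$. The next lemma is proved in Appendix~\ref{app:psi}. It rests on a multivariate form of the factorization of the variance polynomial that was used in \cite{DH} for two strategies.

\begin{lemma}\label{lem:psi}
The following properties hold for all $s\in\R^S$.
\begin{enumerate}[1)]
\item Under $\nu_s$, each $\kappa_j$ has the law of a sum of independent Bernoulli variables. Its mean is at most $me^{(s_j-s_l)/2}$ for every $l\in S$.
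\item $\nabla^2\psi(0)=\ell\,\Pi$, where $m/(2k)\le\ell\le m$.
\item $|\partial_j\psi(s)-m/k|\le Cm|s|$ and $\|\nabla^2\psi(s)-\ell\,\Pi\|\le Cm|s|$.
\item $\psi$ extends holomorphically to $\{\max_j|\operatorname{Im}s_j|<\pi/2\}$, and $\psi(s)-\operatorname{Re}\psi(s+iy)\le Cm|y|^2$ for real $y$ with $|y|\le1$.
\end{enumerate}
\end{lemma}

Both bounds will be compared with $\mu_k=(d\ln n)^{N/2}p_N$. By Theorem~\ref{thm:goe},
\begin{equation}\label{eq:mu}
\log_3\mu_k=\frac{(k-1)(2\lambda-k)}4+o(k\lambda)\qquad\text{uniformly for }2\le k\le3\lambda .
\end{equation}
We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, and recall that $z\le\varphi(z)/\bar\Phi(z)\le1+\max\{z,0\}$.

\begin{proposition}\label{prop:upper}
For all $d\ge2$ and $2\le k\le n$ we have $\E Z_k\le k^{Ck}\mu_k$.
\end{proposition}
\begin{proof}
The variable $\pi_1(x)$ has standard deviation $|w(x)|$, so $\theta\le C\sqrt{\ln(e/u)}/|w(x)|$. Since $x_j\partial_j\pi_1=\sum_\kappa\kappa_jw_\kappa\alpha^1_\kappa$, Gaussian regression gives $\sigma_j^2=|w(x)|^2\Var_{\nu_{2t}}(\kappa_j)$. By Lemma~\ref{lem:psi}, the variance of $\kappa_j$ is at most its mean, which is at most $me^{t_j}$. Hence
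\[
\theta\sigma_j\le C\sqrt{m\ln(e/u)}\;e^{t_j/2}.
\]
Moreover $q^{1-1/k}\le p_Ne^{Ck}$ by Lemma~\ref{lem:q} and Theorem~\ref{thm:goe}. Insert these bounds in Lemma~\ref{lem:KR} and use \eqref{eq:logmoment}.
\end{proof}

\begin{proposition}\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:normal}, w.h.p.\ $Z_k\ge\mu_ke^{-Ck\sqrt\lambda}$ for all $2\le k\le\min\{n,(2-\varepsilon)\lambda\}$.
\end{proposition}
\begin{proof}
Throughout the proof $\lambda$ is large and $k\le2\lambda$. Define $h$, $r$ and $\delta$ by
\[
\bar\Phi(h)=\frac1{10n},\qquad r=\frac{\lambda^{-8}}h,\qquad\delta=\frac{\lambda^8}h .
\]
Then $h\ge1$ and $c\ln n\le h^2\le C\ln n$.

\emph{Step 1: the sites.} For a $k$-set $S$ and $t\in T$ let $x(t)_j=e^{t_j}/\sum_{l\in S}e^{t_l}$, $j\in S$. The unit vector $\phi(t)=w(x(t))/|w(x(t))|$ has the coordinates $\binom m\kappa e^{\kappa\cdot t-\psi(2t)/2}$. Choose a maximal $\delta/\sqrt\ell$-separated subset of $\{t\in T:|t|\le\lambda^{-5}\}$, the same for all $S$ up to relabelling. A site is a pair $\omega=(S,t)$ with $t$ in this subset. Comparing volumes, the number $H$ of sites per support lies between $(h\sqrt\ell\lambda^{-13})^N$ and $(1+2h\sqrt\ell\lambda^{-13})^N$. Hence
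\begin{equation}\label{eq:H}
(d\ln n)^{N/2}\lambda^{-Ck}\le H\le e^{C\lambda^2}.
\end{equation}
Near a site we use the normalized fitnesses
\[
g_i(z)=\alpha^i\cdot\phi\big(t+z/\sqrt\ell\big),\qquad z\in T,\quad 1\le i\le n .
\]
They are independent Gaussian fields of variance $1$, so $g_i(0)$ is independent of $\nabla g_i(0)$. The covariance of the gradient is $L=\nabla^2\psi(2t)/\ell$. By Lemma~\ref{lem:psi}, $\|L-I\|\le C\lambda^{-4}$ on $T$. In Appendix~\ref{app:hessian} we show that w.h.p.
\begin{equation}\label{eq:hessian}
\sup_{|z|\le r}\|\nabla^2g_i(z)\|\le h\lambda^6\qquad\text{for all }k\le 2\lambda,\text{ all sites and all }i.
\end{equation}

\emph{Step 2: a local event that forces an ESS.} Put $V(z)=\Pi(g_i(z))_{i\in S}$, and let $G(z):T\to T$ be the derivative of $V$. Let $A_\omega$ be the event that
\begin{enumerate}[(a)]
\item $0\le g_i(0)-h-1/h\le r/\lambda$ for $i\in S$;
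\item $\xi\cdot G(0)\xi\le-|\xi|^2$ for $\xi\in T$, and $|\nabla g_i(0)|\le\lambda^2$ for $i\in S$;
\item $g_l(0)+r|\nabla g_l(0)|\le h$ for $l\notin S$.
\end{enumerate}
Assume $A_\omega$ and \eqref{eq:hessian}. On the ball $|z|\le r$ each gradient differs from its value at $0$ by at most $\lambda^{-2}$. Hence $\xi\cdot G(z)\xi\le-|\xi|^2/2$ and $\|G(z)\|\le C\lambda^{5/2}$ on this ball. Since $|V(0)|\le\sqrt k\,r/\lambda<r/2$, we have $z\cdot V(z)<0$ on its boundary. By Brouwer's theorem $V$ has a zero $z$ in the ball.

At this zero the $g_i$, $i\in S$, have a common value, which is at least $h+1/h-r(\lambda^2+1)>h+1/(2h)$. The other $g_l$ are at most $h+r\lambda^{-2}<h+1/(2h)$. So \eqref{eq:nash} holds strictly at $x=x(t+z/\sqrt\ell)$. Moving $x$ in the direction $\xi\in T$ moves its parameter in the direction $\Pi(\xi_j/x_j)_j$, and $1/(kx_j)=1+O(\lambda^{-5})$. Since $\sum_i\xi_ig_i(z)=0$, the form in \eqref{eq:nd} is a positive multiple of
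\[
\xi\cdot G(z)\,\Pi\Big(\frac{\xi_j}{kx_j}\Big)_j\le-\tfrac12|\xi|^2+C\lambda^{-5/2}|\xi|^2<0 .
\]
Thus $x$ is an ESS. Different sites give different ESSs, because $\delta>2r$. Therefore \eqref{eq:hessian} implies $Z_k\ge Y=\sum_\omega\mathbf 1_{A_\omega}$.

\emph{Step 3: the mean of $Y$.} The three conditions are independent. Each row satisfies (a) with probability at least $(r/\lambda)\varphi(h+2/h)\ge c\lambda^{-9}/n$. The normal hazard rate is at most $2h$ on $(-\infty,h]$, so a given row violates (c) with probability
\[
\E\,\bar\Phi\big(h-r|\nabla g_l(0)|\big)\le\bar\Phi(h)\,\E e^{2hr|\nabla g_l(0)|}\le\frac1{5n}.
\]
Hence (c) has probability at least $4/5$.

For (b), write $\nabla g_i(0)=L^{1/2}\zeta_i$ with $\zeta_i$ standard normal in $T$. Then $G(0)=G_0L^{1/2}$, where the symmetric part of $G_0$ has the law of $W$. Condition (b) holds if this symmetric part is $\preceq-2I$ and $|\zeta_i|\le\lambda^2/2$ for all $i\in S$. The second requirement fails with probability at most $e^{-c\lambda^4}$. The density of the law of $W$ with respect to that of $W+2I$ has $L^a$ norm $e^{2(a-1)N}$. H\"older's inequality with $a=1+\sqrt N$ therefore gives
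\[
\PP(W\preceq-2I)\ge\big(p_Ne^{-2N^{3/2}}\big)^{1+1/\sqrt N}\ge p_Ne^{-CN^{3/2}}\ge e^{-C\lambda^2}.
\]
Using \eqref{eq:H} and $\binom nk\ge(n/k)^k$, we obtain
\begin{equation}\label{eq:PA}
\PP(A_\omega)\ge n^{-k}p_Ne^{-Ck\sqrt\lambda},\qquad\E Y\ge\mu_ke^{-Ck\sqrt\lambda}.
\end{equation}

\emph{Step 4: the variance of $Y$.} Consider two distinct sites $(S,t)$ and $(S',t')$. Let $\rho\ge0$ be the correlation between the values $g_1(0)$ at the two sites. Let $\rho_*$ be the largest absolute covariance between a coordinate of $(g_1(0),\nabla g_1(0))$ at one site and such a coordinate at the other, in orthonormal bases.

If $S=S'$, put $\Delta=\sqrt\ell\,|t-t'|\ge\delta$. Then $\ln\rho=\psi(t+t')-\frac12\psi(2t)-\frac12\psi(2t')$. On the segment from $2t$ to $2t'$, the eigenvalues of $\nabla^2\psi$ on $T$ lie in $[\ell/2,2\ell]$. This formula and its derivatives give
\begin{equation}\label{eq:same}
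\rho\le e^{-\Delta^2/4},\qquad\rho_*\le C(1+\Delta)^2e^{-\Delta^2/4}.
\end{equation}
If $S\ne S'$, choose $j\in S\setminus S'$. Only profiles with $\kappa_j=0$ contribute to the covariances. By Lemma~\ref{lem:psi}, $\kappa_j$ is a Bernoulli sum with mean at least $m/(2k)$ under $\nu_{2t}$, so $\sum_{\kappa_j=0}\phi_\kappa(t)^2\le e^{-m/(2k)}$. The first derivatives of $\phi_\kappa(t+z/\sqrt\ell)$ at $z=0$ are bounded by $2m\phi_\kappa(t)/\sqrt\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:different}
\rho\le e^{-m/(4k)},\qquad\rho_*\le C\sqrt{km}\,e^{-m/(4k)}.
\end{equation}

Suppose first that $h\ge\lambda^3$. Then \eqref{eq:same} and \eqref{eq:different} give $(1-\rho)h^2\ge c\lambda^5$. Two standard normal variables with correlation $\rho$ both exceed $h$ with probability at most
\[
\bar\Phi\Big(h\sqrt{2/(1+\rho)}\Big)\le\bar\Phi(h)\,e^{-(1-\rho)h^2/4}.
\]
Lemma~\ref{lem:var} applies with $\mathcal C_\omega=\{\alpha:\alpha\cdot\phi(t)>h\}$ and $\eta=e^{-c\lambda^5}$. By \eqref{eq:H} it gives $\Var Y\le\E Y+1$.

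Suppose next that $h<\lambda^3$. Then $\ln n\le C\lambda^6$, $m\ge2^\lambda$ and $\delta\ge\lambda^5$, so $\rho_*\le e^{-\lambda^9}$. At each site the vector $(g_i(0),\nabla g_i(0))$ has covariance at least $I/2$. The mutual information between the two vectors of one row is therefore at most $Ck^2\rho_*^2$. Pinsker's inequality, applied to each of the $n$ rows, gives
\[
\PP(A_\omega\cap A_{\omega'})\le\PP(A_\omega)\PP(A_{\omega'})+Cnk\,e^{-\lambda^9}\le(1+e^{-\lambda})\,\PP(A_\omega)\PP(A_{\omega'}).
\]
Here we used $\PP(A_\omega)\ge e^{-C\lambda^7}$, which follows from \eqref{eq:PA}.

In both cases $\Var Y\le\E Y+1+e^{-\lambda}(\E Y)^2$. For $k\le(2-\varepsilon)\lambda$, \eqref{eq:mu} and \eqref{eq:PA} give $\E Y\ge3^{\varepsilon\lambda/8}$. By Chebyshev's inequality, $\PP(Y<\frac12\E Y)\le C\,3^{-\varepsilon\lambda/8}$. A union bound over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
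By Markov's inequality, w.h.p.\ $Z_k\le\lambda^2\E Z_k$ for all $k\le3\lambda$. Part 1) now follows from the two propositions and \eqref{eq:mu}. For $k\ge(2+\varepsilon)\lambda$, Proposition~\ref{prop:upper} and Theorem~\ref{thm:goe} give
\begin{equation}\label{eq:tail}
\log_3\E Z_k\le\frac{k\lambda}2-(1-o(1))\frac{k^2}4\le-\frac{\varepsilon k^2}{20}.
\end{equation}
Summing over $k$ proves part 2).
\end{proof}

\begin{corollary}\label{cor:normal}
Let the payoffs be normal and let $\lambda\to\infty$.
\begin{enumerate}[1)]
\item W.h.p.\ $K=(1+o(1))\min\{n,2\lambda\}$. In particular, $K/\ln\ln n\to2/\ln3$ in probability for every fixed $d$.
\item Put $k_*=\min\{n,\lambda\}$. W.h.p.\ $\log_3Z=(1+o(1))(k_*-1)(2\lambda-k_*)/4$, and the same formula holds for $\log_3\E Z$.
\item Let $d\to\infty$ and fix $\varepsilon>0$. W.h.p.\ the game has an internal ESS if $n\le(2-\varepsilon)\log_3d$, and it has none if $n\ge(2+\varepsilon)\log_3d$.
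\end{enumerate}
\end{corollary}
\begin{proof}
Parts 1) and 3) follow at once from Theorem~\ref{thm:normal}, since $\lambda=\log_3d+\log_3\ln n$. For the lower bound in 2), apply the theorem with $k=\lfloor k_*\rfloor$. For the upper bound, the terms with $k=1$ or $k>3\lambda$ contribute at most $2$ to $\E Z$, by \eqref{eq:tail}. By Proposition~\ref{prop:upper} and \eqref{eq:mu}, every other term satisfies $\log_3\E Z_k\le(k_*-1)(2\lambda-k_*)/4+o(k_*\lambda)$. Sum these terms and use Markov's inequality.
\end{proof}

\subsection{Games with log-concave payoffs}\label{sec:logconcave}
For a general density we cannot compute $\theta$ and $\sigma_j$. The following lemma, proved in Appendix~\ref{app:hazard}, bounds their product.

\begin{lemma}\label{lem:hazard}
Let $Y_1,Y_2$ be independent, with log-concave densities $f_1,f_2$. Suppose that $u=\PP(Y_1+Y_2>v)\in(0,1)$. Let $\theta$ be the hazard rate of $Y_1+Y_2$ at $v$, and let $\sigma$ be the standard deviation of $Y_1$ given $Y_1+Y_2=v$. Then
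\[
\theta\sigma\le C\min\big\{\ln(e/u),\ \|f_2\|_\infty\E|Y_1|/u\big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:logconcave}
There is an absolute constant $C$ with the following property. For every fixed $d\ge2$ and every fixed log-concave payoff density, $K\le C(\ln\ln n)^2$ w.h.p.\ as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $t\in\mathcal D$ and $j\ge2$. For a profile $\kappa$ supported in $S$ with $\kappa_j\ge1$, apply Lemma~\ref{lem:hazard} to $Y_1=w_\kappa\alpha^1_\kappa$ and $Y_2=\pi_1(x)-Y_1$. We have $w_\kappa\le mx_j\le me^{t_j}$. The sum $Y_2$ contains the term $x_1^m\alpha^1_{me_1}$, and $x_1\ge1/k$, so $\|f_2\|_\infty\le C'k^m$. There are at most $k^m$ profiles, and the triangle inequality gives
\begin{equation}\label{eq:thetasigma}
\theta\sigma_j\le k^{C'}\min\{\ln(e/u),\ e^{t_j}/u\}.
\end{equation}
The integral of this minimum over $t_j\le0$ is at most $\ln(e/u)^2$. Lemmas~\ref{lem:KR} and~\ref{lem:q} and \eqref{eq:logmoment} yield
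\[
\E Z_k\le k^{C'k}e^{-ck^{3/2}}(\ln n)^{2k}.
\]
Since $k^{C'k}=e^{o(k^{3/2})}$, the sum of these bounds over $k\ge C(\ln\ln n)^2$ tends to zero when $C$ is large.
\end{proof}

\subsection{Games with uniform payoffs}\label{sec:uniform}
\begin{theorem}\label{thm:uniform}
There are absolute constants $c,C>0$ with the following property. For every fixed $d\ge2$ and payoffs uniform on an interval, w.h.p.\ as $n\to\infty$,
\[
c(\ln\ln n)^{2/3}\le K\le C(\ln\ln n)^{2/3}.
\]
Moreover $\E Z\le C'\ln n$.
\end{theorem}
We take the interval to be $[0,1]$. The upper bounds follow by summing the next estimate over $k$. Its point is that the power of $\ln n$ no longer grows with $k$: stability penalizes large ratios between any two frequencies other than the largest one.

\begin{proposition}\label{prop:uupper}
For uniform payoffs, $\E Z_k\le k^{C'k}e^{-ck^{3/2}}\ln n$.
\end{proposition}
\begin{proof}
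Fix $(t,u)$ and put $h=\min\{v,1-v\}$. Let $U^i_\kappa=\alpha^i_\kappa$ if $v\le1/2$, and $U^i_\kappa=1-\alpha^i_\kappa$ otherwise. Let $M\le k^m$ be the number of profiles supported in $S$. Under the conditional law, the rows $U^i$, $i\in S$, are uniform on the polytope
\[
\mathcal P=\{U\in[0,1]^M:\ w\cdot U=h\}.
\]
Put $J_{ij}=\sum_\kappa\kappa_jw_\kappa U^i_\kappa/x_j$. Then $0\le J_{ij}\le b_j$, where $b_j=m\min\{1,h/x_j\}$ is nondecreasing in $j$. Condition \eqref{eq:nd} implies that the quadratic form of $J$ is semidefinite on $T$, of one sign or the other.

Let $F(h)$ be the volume of $\{U\in[0,1]^M:w\cdot U\le h\}$. By scaling, $F(h)/h^M$ is nonincreasing. Since $F(h)\le u$, this gives $f_x(v)=F'(h)\le Mu/h$. Hence
\begin{equation}\label{eq:ubound}
\theta\sigma_j\le Mx_jb_j/h\le mM .
\end{equation}

Let $k\ge3$. Apply the Cauchy--Schwarz inequality for the semidefinite form to $e_1-e_2$ and $e_k-e_2$. The values of the form at these vectors are at most $2b_2$ and $2b_k$ in absolute value. Twice the mixed term differs from $J_{1k}-J_{2k}$ by at most $3b_2$. So \eqref{eq:nd} implies
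\begin{equation}\label{eq:close}
|J_{1k}-J_{2k}|\le7\sqrt{b_2b_k}.
\end{equation}
We now bound the density of $J_{1k}$. Start from the point $(h,\dots,h)\in\mathcal P$. Decrease $w_\kappa U_\kappa$ by $\frac12k^{-m}\min\{h,x_k\}$ for $\kappa=me_1$, and increase it by the same amount for $\kappa=(m-1)e_1+e_k$. The new point lies in $\mathcal P$. Hence the range of $J_{1k}$ has length at least $k^{-m}b_k/(2m)$. A convex body contains the cones that join any section to the two extreme points of a linear functional. So the density of $J_{1k}$ is at most $M$ divided by the length of its range. Since $J_{2k}$ is independent of $J_{1k}$, \eqref{eq:close} gives $q\le k^{C'}\sqrt{b_2/b_k}$. Together with Lemma~\ref{lem:q},
\[
q^{1-1/k}\le q^{1/4}q^{1/4}\le k^{C'}e^{-ck^{3/2}}(b_2/b_k)^{1/8}.
\]
The number $\eta=x_kb_k/(mh)$ satisfies $\eta\le1$, $\theta\sigma_k\le mM\eta$ and $\eta b_2/b_k\le x_k/x_2$. Use \eqref{eq:ubound} for the other indices, and also \eqref{eq:thetasigma} for $j=2$. We find
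\[
q^{1-1/k}\prod_{j=2}^k(\theta\sigma_j)\le k^{C'k}e^{-ck^{3/2}}\min\{1,e^{t_2}/u\}\,e^{(t_k-t_2)/8}.
\]
For $k=2$ this bound follows directly from \eqref{eq:thetasigma} and \eqref{eq:ubound}. The integral over $\mathcal D$ of the last two factors is $8^{k-2}\ln(e/u)$. Lemma~\ref{lem:KR} and \eqref{eq:logmoment} complete the proof.
\end{proof}

The lower bound in Theorem~\ref{thm:uniform} is the following statement.

\begin{proposition}\label{prop:ulower}
For uniform payoffs and fixed $d$, let $k=\lfloor c_1(\ln\ln n)^{2/3}\rfloor$, where $c_1$ is a small absolute constant. Then $Z_k\ge1$ w.h.p.
\end{proposition}
\begin{proof}
Let $n$, and hence $k$, be large. Put $U^i_\kappa=1-\alpha^i_\kappa$ and $\chi_i(y)=\sum_\kappa U^i_\kappa w_\kappa(y)$. The $\chi_i$ are homogeneous, and $\pi_i=1-\chi_i$ on the simplex.

\emph{Step 1: the sites.} A site is a pair $\omega=(S,\delta)$, where $\delta$ runs over the numbers $n^{-1/(2k)}e^{l\sqrt{\ln n}}$, $l=0,1,\dots$, that do not exceed $n^{-1/(4k)}$. Thus $\sqrt{\ln n}/(4k)\le H\le\sqrt{\ln n}$. Let $o=\min S$, $S^*=S\setminus\{o\}$ and $h=k!/(n\delta^N)$. For every row $i$ put
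\[
X_{io}=U^i_{me_o}/h,\qquad X_{ij}=U^i_{(m-1)e_o+e_j}/\delta\quad(j\in S^*).
\]
On $[0,2]^S$ the vector $(X_{ij})_{j\in S}$ has the constant density $k!/n$. Let $\mathcal C_\omega$ be the set of rows with $\sum_{j\in S}X_{ij}\le1+5/k$. Its probability is at most $e^5/n$.

Put $\gamma=8/\sqrt k$. Let $A_\omega$ be the event that the following conditions hold.
\begin{enumerate}[(a)]
\item $X_{ij}=(1-\gamma)D_{ij}+\gamma\mathbf 1_{i=j}$ for $i\in S$, $j\in S^*$, where $D$ is nonnegative with row sums at most $1$, and
\[
\big\|(D_{ij}-1/k)_{i,j\in S^*}\big\|\le6/\sqrt k,\qquad0\le1/k-D_{oj}\le k^{-2}\quad(j\in S^*).
\]
\item $1\le\sum_{j\in S}X_{ij}\le1+k^{-3}$ for $i\in S$.
\item No row outside $S$ lies in $\mathcal C_\omega$.
\end{enumerate}

\emph{Step 2: $A_\omega$ forces an ESS.} By (a), the matrix $B=(X_{ij}-X_{oj})_{i,j\in S^*}$ satisfies $z\cdot Bz\ge|z|^2/\sqrt k$. For $z\in\R^{S^*}$ with $|z|\le1/k$ put
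\[
y(z)=e_o+\frac h{m\delta}\sum_{j\in S^*}(1+z_j)e_j .
\]
Then
\[
\chi_i(y(z))/h=X_{io}+\sum_{j\in S^*}(1+z_j)X_{ij}+r_i(z),
\]
where $r_i\ge0$ collects the profiles with $\kappa_o\le m-2$. Since $h\le k!\,n^{-1/2}$, the function $r_i$ and its first derivatives are at most $C'k^2h/\delta^2\le n^{-1/3}$. By (b), the map $V(z)=\big((\chi_i-\chi_o)(y(z))/h\big)_{i\in S^*}$ satisfies $|V(z)-Bz|\le2k^{-5/2}$. So $z\cdot V(z)>0$ for $|z|=1/k$, and $V$ has a zero in the ball.

At this zero the common value of $\chi_i/h$, $i\in S$, is at most $1+2/k$. By (c), the other values are at least $(1-1/k)(1+5/k)>1+2/k$. Moreover, for $i\in S$ we have $\partial_j\chi_i=m\delta(X_{ij}+O(n^{-1/3}))$ for $j\in S^*$, and $0\le\partial_o\chi_i\le m\chi_i\le2m\delta n^{-1/3}$. Let $\xi\in T\setminus\{0\}$ and let $\xi^*$ be its restriction to $S^*$. Then
\[
\frac1{m\delta}\sum_{i,j\in S}\xi_i\xi_j\partial_j\chi_i=\xi^*\cdot B\xi^*+O(k^2n^{-1/3})|\xi^*|^2>0 .
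\]
By homogeneity and Lemma~\ref{lem:ess}, $y/\sum_jy_j$ is an ESS with support $S$.

\emph{Step 3: the mean of $Y$.} Let the rows $D_i$, $i\in S^*$, be independent and uniform on the solid simplex, which has volume $1/N!$. They can be written as $D_{ij}=E_{ij}/\sum_{l\in S}E_{il}$ with independent standard exponential variables $E_{il}$. Then $(D_{ij}-1/k)$ is a submatrix of
\[
\operatorname{diag}\Big(1\Big/\sum_lE_{il}\Big)\,(E_{il}-1)_{i\in S^*,\,l\in S}\;\Pi .
\]
W.h.p.\ all the row sums are at least $k/2$. The norm of an $N\times k$ matrix with independent centred entries of a fixed law, with variance $1$ and finite fourth moment, is $(2+o(1))\sqrt k$ w.h.p.\ \cite{YBK88}. So the norm condition in (a) holds with probability at least $1/2$. Condition (c) is independent of (a) and (b), and has probability at least $c$. Therefore
\[
\PP(A_\omega)\ge c\Big(\frac{k!}n\Big)^k(1-\gamma)^{kN}\,k^{-2N}\,N!^{-N}\,k^{-3k}\ge n^{-k}e^{-Ck^{3/2}}.
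\]
Hence $\E Y\ge\sqrt{\ln n}\,e^{-Ck^{3/2}}$, which tends to infinity if $c_1$ is small.

\emph{Step 4: the variance of $Y$.} For a site $\omega$, let $\beta_\kappa\in\{h,\delta\}$ be the scale used in Step 1 for each of its $k$ profiles, and let $\beta_\kappa=1$ for all other profiles. On $\mathcal C_\omega$ we have $U_\kappa\le2\beta_\kappa$. Given $\mathcal C_\omega$, the density of $U_\kappa/\beta_\kappa$ is at most $k$. Two distinct sites have different sets of profiles, or the same support and different values of $\delta$. In both cases, after exchanging the sites if necessary, $\beta'_\kappa\le e^{-\sqrt{\ln n}}\beta_\kappa$ for some $\kappa$. So Lemma~\ref{lem:var} applies with $a=e^5$ and $\eta=2ke^{-\sqrt{\ln n}}$. It gives $\Var Y\le\E Y+o(1)$, and hence $Y\ge1$ w.h.p.
\end{proof}

\section{Discussion}\label{sec:discussion}
The computations in \cite{DH} suggest that adding strategies to a game with many players increases its number of internal equilibria. Our results show how little of this complexity survives the requirement of evolutionary stability. With normal payoffs, each additional strategy in the support contributes a factor of roughly $\sqrt{d\ln n}$ to the number of Nash equilibria. The factor $\sqrt d$ is the one found for two strategies in \cite{CDP22}, and the factor $\sqrt{\ln n}$ is the one that appears for two players in \cite{HRW08}. Stability costs about $3^{-k^2/4}$, and the balance between the two gives $K\approx2\log_3(d\ln n)$ when enough strategies are available. To leading order, doubling the size of the groups has the same effect on this balance as squaring the number of strategies.

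The answer depends on the payoff distribution even among light tails. The ESSs that we construct for normal payoffs have nearly equal frequencies. Those for uniform payoffs consist of one common strategy and several very rare ones, and their largest support has a smaller order of magnitude. All these quantities grow very slowly, so the formulas should not be read as numerical predictions for small games.

Some questions remain open. We have not found the constant in Theorem~\ref{thm:uniform}, and we do not know whether any log-concave density attains the exponent $2$ in Theorem~\ref{thm:logconcave}. Finally, an equilibrium can be asymptotically stable for the replicator dynamics without being an ESS, and our upper bounds do not apply to such equilibria.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
Let $\Theta(z)=\sum_\kappa\prod_{j\in S}z_j^{\kappa_j}/\kappa_j!^2$, so that $e^{\psi(s)}=m!^2\,\Theta((e^{s_j})_j)$. We claim that $\Theta(z)\ne0$ when all $\operatorname{Re}z_j>0$. The product formula for the Bessel function $I_0$ gives $\sum_ay^a/a!^2=\prod_{l\ge1}(1+y/r_l)$ with $r_l>0$. So $\Theta(z)$ is the coefficient of $y^m$ in $\prod_j\prod_l(1+z_jy/r_l)$. Truncate the product at some $l_0\ge m$. The resulting polynomial in $y$ has all its roots in the open left half-plane. By the Gauss--Lucas theorem its $m$-th derivative does not vanish at $0$. The claim follows from Hurwitz's theorem as $l_0\to\infty$.

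1) Suppose that $z_l>0$ for $l\ne j$ and that $z_j\notin(-\infty,0]$. A common rotation moves all the coordinates into the right half-plane, so $\Theta(z)\ne0$ by homogeneity. Thus the generating function of $\kappa_j$ has only real nonpositive roots, and $\kappa_j$ is a Bernoulli sum. The substitution $\kappa\mapsto\kappa-e_j$ shows that $e^{-s_j}\E\kappa_j^2$ does not depend on $j$. Hence $(\E\kappa_j)^2\le e^{s_j-s_l}\E\kappa_l^2\le m^2e^{s_j-s_l}$.

2) The covariance of $\nu_0$ is a multiple $\ell\,\Pi$ of $\Pi$, by symmetry and because $\sum_j\kappa_j=m$. By 1), $\ell(1-1/k)=\Var\kappa_j\le m/k$, so $\ell\le m$. Given $\kappa_j+\kappa_l=a$, the variable $\kappa_j$ is hypergeometric with variance $a^2/(8a-4)\ge a/8$. Therefore $2\ell=\Var(\kappa_j-\kappa_l)\ge\frac12\E(\kappa_j+\kappa_l)=m/k$.

3) and 4) The holomorphic extension exists by the claim. For real $s$ and a real unit vector $y$, the function $\zeta\mapsto\psi(s+\zeta y)-\psi(s)$ is holomorphic for $|\zeta|\le3/2$, and its real part is at most $m|\zeta|$. By the Borel--Carath\'eodory inequality, its $p$-th Taylor coefficient is at most $3m(2/3)^p$ in absolute value. By polarization, the second and third derivatives of $\psi$ have norm at most $Cm$ on $\R^S$. Since $\partial_j\psi(0)=m/k$, this proves 3). For imaginary $\zeta$ the linear term of the series is imaginary, which proves 4). \qed

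\subsection{Proof of \eqref{eq:hessian}}\label{app:hessian}
Fix a site and a row, and use orthonormal coordinates on $T$. Let $R=1/(4k)$. For $z$ in the complex polydisc of radius $R$, the point $\tau=t+z/\sqrt\ell$ satisfies $|\operatorname{Im}\tau|\le1/(2\sqrt m)$. By Lemma~\ref{lem:psi},
\[
\sum_\kappa|\phi_\kappa(\tau)|^2=\exp\big(\psi(2\operatorname{Re}\tau)-\operatorname{Re}\psi(2\tau)\big)\le C .
\]
By Cauchy's estimates, each Taylor coefficient of $g_i$ of total degree $a$ is a centred normal variable with standard deviation at most $CR^{-a}$. Let $g^*$ be the supremum of $|g_i|$ on the polydisc of radius $R/k$. Summing the Taylor series gives
\[
\|g^*\|_{L^p}\le C\sqrt p\,(1-1/k)^{-N}\le C\sqrt p\qquad(p\ge1).
\]
Hence $\PP(g^*>y)\le2e^{-cy^2}$. Since $r\le R/(2k)$, Cauchy's estimates also give $\|\nabla^2g_i(z)\|\le Ck^4g^*$ for $|z|\le r$. So the bound in \eqref{eq:hessian} fails for the given site and row with probability at most $2e^{-ch^2\lambda^4}$. By \eqref{eq:H}, the number of choices of $k$, site and row is at most $2\lambda\,n^{2\lambda+1}e^{C\lambda^2}\le e^{Ch^2\lambda^2}$. A union bound completes the proof. \qed

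\subsection{Proof of Lemma~\ref{lem:hazard}}\label{app:hazard}
The conditional density of $Y_1$ is $f_1(y)f_2(v-y)/(\theta u)$, and it is log-concave. Hence
\[
\theta u\sigma\le C\int|y|f_1(y)f_2(v-y)\,dy\le C\|f_2\|_\infty\E|Y_1|,
\]
which is the second bound.

For the first bound, choose three consecutive intervals $I_1<I_2<I_3$, each of length $c\sigma$, on which $f_1(y)f_2(v-y)\ge c\theta u/\sigma$. Let $\theta_1$ be the hazard rate of $Y_1$. It is nondecreasing, so
\[
u=\int\PP(Y_1>y)f_2(v-y)\,dy\ge\int_{I_1}\frac{f_1(y)f_2(v-y)}{\theta_1(y)}\,dy\ge\frac{c\theta u}{\theta_1(\sup I_1)} .
\]
Thus $\theta_1\ge c\theta$ on $I_2$, and consequently $\PP(Y_1\in I_3)\le e^{-c\theta\sigma}$. By the Cauchy--Schwarz inequality,
\[
c\,u\,\theta\sigma\le\Big(\int_{I_3}\sqrt{f_1(y)f_2(v-y)}\,dy\Big)^2\le e^{-c\theta\sigma}.
\]
So either $\theta\sigma\le1$ or $cu\le e^{-c\theta\sigma}$. In both cases $\theta\sigma\le C\ln(e/u)$. \qed

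\begin{thebibliography}{99}
\bibitem{BVV07} I.~B\'ar\'any, S.~Vempala and A.~Vetta. Nash equilibria in random games. \emph{Random Structures Algorithms} 31 (2007), 391--405.
\bibitem{BG97} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108 (1997), 517--542.
\bibitem{BoG13} G.~Borot and A.~Guionnet. Asymptotic expansion of $\beta$ matrix models in the one-cut regime. \emph{Comm. Math. Phys.} 317 (2013), 447--483.
\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.
\bibitem{BCV97} M.~Broom, C.~Cannings and G.~T.~Vickers. Multi-player matrix games. \emph{Bull. Math. Biol.} 59 (1997), 931--952.
\bibitem{CDP22} V.~H.~Can, M.~H.~Duong and V.~H.~Pham. On the expected number of real roots of random polynomials arising from evolutionary game theory. \emph{Commun. Math. Sci.} 20 (2022).
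\bibitem{DeanM08} D.~S.~Dean and S.~N.~Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. \emph{Phys. Rev. E} 77 (2008), 041108.
\bibitem{DM08} J.-P.~Dedieu and G.~Malajovich. On the number of minima of a random polynomial. \emph{J. Complexity} 24 (2008), 89--108.
\bibitem{DH} M.~H.~Duong and T.~A.~Han. On the expected number of equilibria in a multi-player multi-strategy evolutionary game. \emph{Dyn. Games Appl.} 6 (2016), 324--346. arXiv:1408.3850.
\bibitem{DH24} M.~H.~Duong and T.~A.~Han. Evolutionary dynamics with random payoff matrices. arXiv:2410.22010.
\bibitem{EK95} A.~Edelman and E.~Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32 (1995), 1--37.
\bibitem{Fyo04} Y.~V.~Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \emph{Phys. Rev. Lett.} 92 (2004), 240601.
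\bibitem{GT10} C.~S.~Gokhale and A.~Traulsen. Evolutionary games in the multiverse. \emph{Proc. Natl. Acad. Sci. USA} 107 (2010), 5500--5504.
\bibitem{Haigh88} J.~Haigh. The distribution of evolutionarily stable strategies. \emph{J. Appl. Probab.} 25 (1988), 233--246.
\bibitem{Haigh89} J.~Haigh. How large is the support of an ESS? \emph{J. Appl. Probab.} 26 (1989), 164--170.
\bibitem{HTG12} T.~A.~Han, A.~Traulsen and C.~S.~Gokhale. On equilibrium properties of evolutionary multi-player games with random payoff matrices. \emph{Theor. Popul. Biol.} 81 (2012), 264--272.
\bibitem{HRW08} S.~Hart, Y.~Rinott and B.~Weiss. Evolutionarily stable strategies of random games, and the vertices of random polygons. \emph{Ann. Appl. Probab.} 18 (2008), 259--287.
\bibitem{HS98} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{Kingman88} J.~F.~C.~Kingman. Typical polymorphisms maintained by selection at a single locus. \emph{J. Appl. Probab.} 25A (1988), 113--125.
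\bibitem{KL25} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35 (2025).
\bibitem{KS09} S.~C.~Kontogiannis and P.~G.~Spirakis. On the support size of stable strategies in random games. \emph{Theoret. Comput. Sci.} 410 (2009), 933--942.
\bibitem{MS82} J.~Maynard Smith. \emph{Evolution and the Theory of Games}. Cambridge University Press, 1982.
\bibitem{Pittel} B.~Pittel. On random quadratic forms: supports of potential local maxima. arXiv:1708.03255.
\bibitem{YBK88} Y.~Q.~Yin, Z.~D.~Bai and P.~R.~Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78 (1988), 509--521.
\end{thebibliography}
\end{document}
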